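# Limits of disjoint reachability and binary solutions in Leontief substitution flows

Claude

*Autonomous unpublished manuscript*

Jeroslow, Martin, Rardin and Wang gave two structural conditions for a Leontief directed hypergraph with unit tail weights to have binary extreme flows. *Disjoint reachability* is sufficient and easy to test. *Support disjoint reachability* is necessary and sufficient, and they asked whether it can be tested in polynomial time. We show that testing it is coNP-complete. We then prove two exponential bounds on reformulation, both allowing hypergraphs with directed cycles.

First, the dominant of the odd cycles of the complete graph on $N$ nodes has an integral gainfree formulation of size $O(N^3)$. Size $2^{\Theta(N)}$ is necessary and sufficient if the system is integral, the original variables are nonnegative integer combinations of flows, and those variables must be binary at every extreme flow. Second, when each original variable is the flow on one source hyperarc, another cycle problem has a support disjointly reachable formulation of size $O(N^3)$, while its smallest disjointly reachable formulation has size $2^{\Theta(N)}$.

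*Key words:* Leontief matrices, directed hypergraphs, extended formulations, odd cycles, Horn clauses, lower bounds.

## Introduction

We use the terminology of Veinott (1968) and of Jeroslow, Martin, Rardin and Wang (1992). A *Leontief substitution flow* is a solution of $Ax=b$, $x\ge 0$, where $b\ge 0$ and each column of $A$ has at most one positive entry, scaled to $+1$. Rows are the vertices of a directed hypergraph and columns are its hyperarcs.

Jeroslow et al. showed that integral data give integral extreme flows. Their polyhedral applications call for binary ones. For $0,\pm1$ matrices they proved that the extreme flows for all unit demands are binary exactly when the hypergraph is support disjointly reachable. The stronger property of disjoint reachability extends a condition of Martin, Rardin and Campbell (1990) to hypergraphs with cycles, and can be tested in polynomial time. They left the complexity of the exact condition open.

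Several lower bounds are known for related models. Jerrum and Snir (1982) treat tropical circuits, Fiorini and Pashkovich (2015) treat uncapacitated networks, and Hertrich and Stargalla (2026) treat tropical circuits with scalar multiplication. Those results concern problems with no small representation in the model at all, so they do not measure the additional cost of binary solutions.

Closer to our subject are decomposable circuits (Darwiche, 2001; Bova, Capelli, Mengel and Slivovsky, 2014) and the multilinear and read-once circuits compared by Jukna (2022). Decomposable monotone circuits correspond to disjointly reachable hypergraphs that are *acyclic*. Their lower bounds use the fact that a variable occurring below a gate in one solution cannot occur elsewhere in another solution through that gate. This fact fails when directed cycles are allowed.

This paper shows that the gaps between integrality, support disjoint reachability and disjoint reachability cannot be closed. Section 2 proves that support disjoint reachability is coNP-complete, even with only two hyperarcs that have more than one tail. One might still hope to rewrite an integral model as a binary one, or a binary model as a disjointly reachable one. Section 3 introduces two problems for which these steps are exponentially expensive. Section 4 derives a structure present in any small binary formulation of either problem, and Section 5 shows that the structure is impossible.

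Cutting a solution tree at a balanced vertex and exchanging subtrees is a standard device in the circuit literature above. Lemma 4.2 adapts the induction of Kaibel and Weltge (2015). The main new ingredients are Lemmas 5.1 and 5.3, which take the place of acyclicity, and the configurations to which they are applied.

## 1. Derivations and formulations

Let $G=(V,H)$ be a Leontief directed hypergraph. A hyperarc $(J,k)$ has *head* $k$, *tail set* $J\subseteq V\setminus\{k\}$, and positive tail weights $a_j[J,k]$. Parallel hyperarcs are allowed. If $J=\emptyset$, it is a *source hyperarc* and $k$ is a *source vertex*. A *flow* is a vector $x\ge0$ with

$$\sum_{(J,k)\in H}x[J,k]-\sum_{(J,l)\in H,\ k\in J}a_k[J,l]\,x[J,l]=b_k\qquad\text{for all }k\in V.\tag{1}$$

Headless hyperarcs vanish in every extreme flow, so we omit them. The *size* of $G$ is $|V|+|H|$. Tail weights equal 1 unless we say otherwise.

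A *path* is a sequence of distinct vertices, each a tail of a hyperarc whose head is the next. Paths of length zero are allowed. A *derivation* of a vertex $v$ is a set $T$ of hyperarcs such that:

- $T$ has no directed cycle;
- $v$, and every tail of a member of $T$, is the head of exactly one member;
- the head of every member has a path in $T$ to $v$.

For integral tail weights, the extreme flows with unit demand $b=e^v$ correspond to the derivations of $v$. Indeed, their supports are derivations by Theorems 2.5 and 2.6 of Jeroslow et al. (1992). Conversely, the columns of a derivation form a triangular matrix with unit diagonal.

With unit weights, the flow on a member of $T$ is the number of paths in $T$ from its head to $v$. The flow is therefore binary exactly when $T$ is a *tree*, meaning that no vertex is a tail of two members.

A hyperarc is *nondegenerate* if it is positive in some extreme flow. The hypergraph is *disjointly reachable* if every nondegenerate hyperarc $(J,k)$ satisfies the following condition.

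> **(DR)** No source vertex has paths to two different vertices of $J$ that avoid $k$ and use only nondegenerate hyperarcs.

Our results hold whether nondegeneracy refers to the demand at hand or to all demands. Condition (DR) forces the derivations concerned to be trees. Otherwise two paths of a derivation separate and first meet again at some head $k$, and a source vertex below the point of separation violates (DR).

The hypergraph is *support disjointly reachable* if the support of every extreme flow, for every $b\ge0$, is disjointly reachable. Theorem 4.5 of Jeroslow et al. states that this holds exactly when the extreme flows for all unit demands are binary. Equivalently, **every derivation of every vertex is a tree**.

Now let $\mathcal F$ be a family of nonempty subsets of a set $E$ of *elements*, no member containing another. Its *dominant* is

$$P(\mathcal F)=\operatorname{conv}\{\chi^F\mid F\in\mathcal F\}+\mathbb R^E_+ .$$

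As in Section 5.3 of Jeroslow et al., we represent original variables by source hyperarcs. A *formulation* of $\mathcal F$ is a hypergraph with unit tail weights, a goal vertex $t$, and a distinct source hyperarc for each element, such that

$$P(\mathcal F)=\{z\mid z\ge (x_f)_{f\in E}\text{ for some flow }x\text{ with }b=e^t\}.\tag{2}$$

Other source hyperarcs may be present. We identify an element with its source hyperarc, and a path from an element starts at the head of that hyperarc.

The vectors $\chi^F$ are the vertices of $P(\mathcal F)$. Thus (2) holds exactly when every derivation of $t$ contains a member of $\mathcal F$, and each $\chi^F$ is the vector of element flows of some derivation of $t$.

A formulation is *binary* if all derivations of $t$ are trees. Both reachability conditions imply this. The next lemma shows that lower bounds for binary formulations cover a wider class of models.

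**Lemma 1.1.** *Consider a system* (1) *of size $S$ with integral tail weights and integral $b\ge0$. Let $L$ be a nonnegative integral matrix such that*

$$P(\mathcal F)=\{z\mid z\ge Lx\text{ for some flow }x\}.$$

*If $Lx$ is binary at every extreme flow, then $\mathcal F$ has a binary formulation of size at most $S+2|E|+2$.*

**Proof.** Add a goal $t$ and one hyperarc into $t$ whose tail weights are the positive entries of $b$. For each $f\in E$, add a vertex with a source hyperarc. Make that vertex a tail of weight $L_{fh}$ of every hyperarc $h$ with $L_{fh}>0$. With demand $e^t$, the flow polyhedron is unchanged up to an affine bijection, and the new source flows equal $Lx$.

Call a vertex *free* if it has a derivation containing no element. The goal is not free. Delete the free vertices and the hyperarcs into them, and remove these vertices from all tail sets.

Every old derivation of $t$ yields a new one whose element flows are no larger. Conversely, forward chaining gives an acyclic choice of one non-element hyperarc into each free vertex, with all tails free. This choice extends every new derivation to an old one with the same element flows. Hence (2) holds, and element flows are still binary.

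In the new hypergraph, every vertex of a derivation has an element below it. Since the weights are positive integers, the flow on that element is at least the flow into the vertex. All extreme flows for demand $e^t$ are therefore binary. A hyperarc with a tail weight above 1 lies in no derivation of $t$ and can be deleted. □

## 2. Testing support disjoint reachability

We use a theorem of Fortune, Hopcroft and Wyllie (1980). Given a digraph $D$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether $D$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Construct a hypergraph $G_\ell$ from disjoint copies $D^1,\dots,D^\ell$ of $D$ and additional vertices $g_0,\dots,g_\ell$. Keep the arcs of each copy, add the source hyperarc $(\emptyset,g_0)$, and for $i=1,\dots,\ell$ add

$$(\emptyset,s_1^i),\qquad(\{g_{i-1},t_1^i\},s_2^i),\qquad(\{g_{i-1},t_2^i\},g_i).\tag{3}$$

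**Lemma 2.1.** *If $D$ has the two disjoint paths, then $G_\ell$ has an extreme flow for a unit demand with a component equal to $2^\ell$. Otherwise $G_\ell$ is support disjointly reachable.*

**Proof.** Suppose the paths exist. Their copies, the hyperarcs (3), and $(\emptyset,g_0)$ form a derivation of $g_\ell$. It has two paths from $g_{i-1}$ to $g_i$ for each $i$, so the flow into $g_0$ is $2^\ell$.

Conversely, take a derivation of any vertex $v$, and consider its hyperarcs with heads in $D^i\cup\{g_i\}$. All of them lead to one vertex, namely $v$ if $v\in D^i$ and $g_i$ otherwise. Each has at most one tail in $D^i$. Tracing backward shows that, if there are any, they form a single path starting with $(\emptyset,s_1^i)$.

Thus no vertex of $D^i$ is a tail twice. If $g_{i-1}$ is a tail twice, the path visits $s_1^i,t_1^i,s_2^i,t_2^i,g_i$ in that order and contains the two disjoint paths. When those paths do not exist, every derivation is a tree. □

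**Theorem 2.2.** *Support disjoint reachability is coNP-complete. This remains true with unit tail weights, two source hyperarcs, two hyperarcs with two tails, and ordinary arcs everywhere else.*

**Proof.** A derivation that is not a tree certifies a negative answer. For hardness, apply Lemma 2.1 with $\ell=1$. □

**Corollary 2.3.** *Fix $0<\varepsilon<1$. Among hypergraphs with $m$ vertices and unit tail weights, it is NP-hard to distinguish the support disjointly reachable ones from those having an extreme flow for a unit demand with a component of at least $2^{m^{1-\varepsilon}}$.*

**Proof.** If $D$ has $\nu$ nodes, take $\ell=(\nu+2)^{\lceil1/\varepsilon\rceil}$. Then $m=\ell(\nu+1)+1\le\ell^{1+\varepsilon}$, so $\ell\ge m^{1-\varepsilon}$. □

## 3. Three cycle problems

We now reserve *node* for the complete graph on $\{1,\dots,N\}$ and *vertex* for the hypergraph. Let $\mathcal C_N$ be the family of arc sets of directed cycles in the complete digraph. Let $\mathcal O_N$ be the family of edge sets of odd cycles in the complete undirected graph.

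For the third family, give each node $p$ a *transmitter* $\mathrm{out}(p,\gamma)$ and a *receiver* $\mathrm{in}(p,\gamma)$ for each of three *channels* $\gamma=1,2,3$. A *link* $(p,q,c)$ consists of an arc $(p,q)$ and a set $c$ of two channels. Its five elements are

$$(p,q),\qquad \mathrm{out}(p,\gamma)\ \ (\gamma\in c),\qquad \mathrm{in}(q,\gamma)\ \ (\gamma\in c).$$

A *channel cycle* is the set of elements obtained by choosing one link for each arc of a directed cycle. Denote this family by $\mathcal L_N$. In each of the three families, no member contains another.

**Lemma 3.1.** *Each family has a formulation of size $O(N^3)$. It can be taken disjointly reachable for $\mathcal C_N$ and support disjointly reachable for $\mathcal L_N$. Each family also has a disjointly reachable formulation of size $2^{O(N)}$.*

**Proof.** Give each element its own vertex, entered only by its source hyperarc.

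For $\mathcal L_N$, create a vertex $[s,p]$ for each pair of nodes and a source hyperarc into each $[s,s]$. For every $s$ and every link $(p,q,c)$, create a hyperarc whose tails are $[s,p]$ and the five element vertices. Its head is $[s,q]$ if $q\ne s$, and $t$ if $q=s$. A derivation of $[s,p]$ traces a simple path from $s$, and a derivation of $t$ traces a cycle. Distinct links of a simple path or cycle share no element, so all derivations are trees.

For $\mathcal C_N$, omit the channels. Consider the hyperarc for $s$ and $(p,q)$. The only source vertex that reaches the element tail is that tail itself. Any path from it to $[s,p]$ passes through the head of the hyperarc. Thus (DR) holds.

For $\mathcal O_N$, use the familiar two-copy construction (see Barahona and Mahjoub, 1986). Create vertices $[s,p,\pi]$ for $\pi\in\{0,1\}$, sources into the vertices $[s,s,0]$, and arcs from the vertices $[s,s,1]$ to $t$. Join $[s,p,\pi]$ and the element $pq$ by a hyperarc into $[s,q,1-\pi]$. Derivations of $t$ trace odd closed walks, which contain odd cycles. Every odd cycle is traced exactly by some derivation.

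Finally, as in Held and Karp (1962), use vertices $[s,p,W]$ that record the set $W$ of visited nodes. Extend only to unvisited nodes, and close the cycle when its length is admissible. An element that reaches $[s,p,W]$ belongs to a simple $s$–$p$ path with node set $W$. It is therefore not an element of the next step, and (DR) holds. □

## 4. Structure of small binary formulations

Throughout this section, $\mathcal F$ is $\mathcal O_N$ or $\mathcal L_N$, and $G$ is a binary formulation of $\mathcal F$.

For a derivation $T$ of $t$ and a vertex $w$ of $T$, let $T_w$ be the subtree deriving $w$. Let $X_w(T)$ be its set of elements, and let $Y_w(T)$ be the remaining elements of $T$. If a second derivation $T'$ of $t$ also contains $w$, then

$$X_w(T)\cup Y_w(T')\ \text{ contains a member of }\mathcal F.\tag{4}$$

To see this, replace the flow of $T'_w$ by that of $T_w$. The result is a feasible flow, so its element flows lie in $P(\mathcal F)$.

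Let $n$ be the largest odd integer not exceeding $N/2$. A *route* $\rho$ is a sequence of distinct nodes $v_i$, indexed by *positions* $i\in\mathbb Z_n$. *Hop* $i$ joins $v_i$ to $v_{i+1}$. For $\mathcal L_N$, a route also specifies two channels on each hop. We use *edge* for the edge or arc of a hop.

A route defines a member $F(\rho)$ of $\mathcal F$. Fix a derivation $T(\rho)$ of $t$ with exactly these elements. Let $E_i(\rho)$ be the elements of $F(\rho)$ attached to $v_i$. These are two edges and, for $\mathcal L_N$, the two transmitters and two receivers at $v_i$.

A vertex $w$ of $T(\rho)$ *splits* position $i$ if $E_i(\rho)$ meets both $X_w(T(\rho))$ and $Y_w(T(\rho))$. Two routes are *aligned* if every node they share has the same position in both.

**Lemma 4.1.** *Let $\rho,\rho'$ be aligned, and let $T=T(\rho)$ and $T'=T(\rho')$ both contain $w$. Then:*

(i) *$X_w(T)\cup Y_w(T')$ is itself a member of $\mathcal F$.*

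(ii) *If $w$ splits position $i$ of $\rho$, the two routes have the same node at position $i$.*

**Proof.** Map each node of the two routes to its position. An odd cycle in $F(\rho)\cup F(\rho')$ maps to an odd closed walk in the $n$-cycle. A directed cycle maps to a closed walk that always moves forward. Either walk has length at least $n$. Thus any member of $\mathcal F$ in this union has at least $|F(\rho)|$ elements.

By (4), both $X_w(T)\cup Y_w(T')$ and $X_w(T')\cup Y_w(T)$ contain members. Their sizes sum to at most $2|F(\rho)|$, which proves (i).

If the routes differ at position $i$, then $v_i$ does not occur in $\rho'$. The elements attached to $v_i$ in the member from (i) are then exactly $E_i(\rho)\cap X_w(T)$. A member has either no elements attached to a node or $|E_i(\rho)|$ of them. Hence $w$ does not split position $i$. □

**Lemma 4.2.** *Let $M\ge1$ and $C\subseteq\{0,1,\dots,M\}^d$ with $|C|>M^d$. There are a coordinate $j$ and vectors $\omega^1,\dots,\omega^M\in C$ such that $\omega^i_j=i$ for all $i$, and in each other coordinate their nonzero entries are all equal.*

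**Proof.** We show by induction on $d$ that a set without such vectors has at most $M^d$ members. This is clear for $d=0$.

Let $C_i$ consist of the vectors of $C$ ending in $i$, with the last coordinate removed. For $i\ge1$, suitable vectors in $C_0\cup C_i$ would extend to suitable vectors in $C$. Hence $|C_0\cup C_i|\le M^{d-1}$.

No vector belongs to all of $C_1,\dots,C_M$, since we could then take $j=d$. A vector of $C_0$ therefore lies in at most $M$ of the sets $C_0,\dots,C_M$, and it lies in all $M$ of the unions. A vector outside $C_0$ lies in equally many sets and unions. Thus

$$|C|=\sum_{i=0}^M|C_i|\le\sum_{i=1}^M|C_0\cup C_i|\le M^d.\qquad\square$$

Two hops $a,b$ divide the other $n-2$ hops into two *runs* of consecutive hops. Exactly one run has even length, because $n$ is odd.

**Lemma 4.3.** *There is a constant $\delta>0$ such that the following holds for large $N$. Suppose $G$ has at most $2^{\delta N}$ vertices and at most two tails per hyperarc. Then there are vertices $w_1,\dots,w_4$, sets of hops $I_1\subsetneq I_2\subsetneq I_3\subsetneq I_4$, hops $a,b$ with no common position, a set $Z$ of six nodes, and a set $R$ of routes with these properties:*

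(i) *For $\rho\in R$, the tree $T(\rho)$ contains each $w_j$, and $I_j$ is the set of hops whose edges lie in $X_{w_j}(T(\rho))$.*

(ii) *The hops $a-1,a,a+1$ lie in $I_1$. For $\rho\in R$, all elements of hop $a$ lie in $X_{w_1}(T(\rho))$, and all elements of hop $b$ lie in $Y_{w_4}(T(\rho))$.*

(iii) *The even run between $a$ and $b$ meets at least two of $I_2\setminus I_1$, $I_3\setminus I_2$ and $I_4\setminus I_3$.*

(iv) *Every placement of four distinct nodes of $Z$ at positions $a,a+1,b,b+1$ occurs in $R$. For $\mathcal L_N$, it occurs with every choice of channels on hops $a$ and $b$.*

(v) *In routes of $R$, nodes of $Z$ occupy no other positions. Each node outside $Z$ has the same position in all routes of $R$ that contain it.*

**Proof.** Put $r=\lceil\delta N\rceil+1$.

*Step 1. Few positions are split.* Choose $2n$ distinct nodes at random and assign two to each position. For $\mathcal L_N$, also choose random channels on every hop. Selecting one of the two nodes at each position gives $2^n$ mutually aligned routes.

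Suppose a vertex $w$ splits more than $r$ positions in one of these routes. By Lemma 4.1(ii), it occurs in the trees of at most $2^{n-r}$ of them. Summing over vertices, at most half of the $2^n$ routes have a vertex that splits more than $r$ positions.

A random route from this random collection is uniform over all routes. Hence at least half of all routes have no such vertex. Keep only those routes.

*Step 2. Many routes are cut in the same way.* In the tree of a retained route, descend from $t$, always to a tail whose subtree has the most edge elements. That number falls by a factor of at most two at each step.

Let $w_4$ be the first vertex where it is at most $n/2$. Let $w_3,w_2,w_1$ be the next three vertices where it strictly decreases. The corresponding hop sets are strictly nested, with

$$|I_1|>n/32,\qquad |I_4|\le n/2.$$

For each $j$, record $w_j$, the positions it splits, and $I_j$. Membership in $I_j$ can change between consecutive hops only at a split position. For a given $w_j$, the number of possible records is thus at most

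$$2^r\sum_{i\le r}\binom ni\le(6n/r)^r .$$

Consequently, some set $U$ of routes with identical records for all four $j$ contains a fraction

$$\eta\ge\tfrac12\left(2^{\delta N}(6n/r)^r\right)^{-4}\tag{5}$$

of all routes. Property (i) holds throughout $U$.

*Step 3. There are many candidates for $a,b$.* Partition the positions into blocks of three consecutive positions, leaving at most two unused. Call a block *inner* if $w_1$ splits none of its positions and it contains an index in $I_1$. Call it *outer* if $w_4$ splits none of its positions and it contains an index outside $I_4$.

Consecutive sets $E_i(\rho)$ share an edge. So, for every $\rho\in U$, all elements attached to an inner block lie in $X_{w_1}$, and all elements attached to an outer block lie in $Y_{w_4}$. There are at least $(n/32-2)/3-r$ blocks of each kind. For small $\delta$ and large $N$, we can therefore form $d=\lfloor n/100\rfloor$ disjoint pairs, each consisting of an inner and an outer block.

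Mark one hop in each of $I_2\setminus I_1$, $I_3\setminus I_2$ and $I_4\setminus I_3$. For a pair of blocks, let $b$ be the first position of the outer block. There are two candidates for $a$, the first and second positions of the inner block. Both satisfy (ii).

Neither candidate hop is marked, and neither is hop $b$. The two candidates distribute the three marks between the runs in the same way, but give the runs opposite parities. Choose $a$ so that the run containing at least two marks is even. We obtain pairs $(a_j,b_j)$, $j=1,\dots,d$, on disjoint positions, each satisfying (ii) and (iii).

*Step 4. One candidate admits every placement.* Choose a uniformly random route $\rho_0$. Then choose at random disjoint ordered sets $Z_1,\dots,Z_d$ of six nodes outside it. This is possible because $n+6d\le N$.

Number the configurations described in (iv) from $1$ to $M$, where $M=360$ for $\mathcal O_N$ and $M=9\cdot360$ for $\mathcal L_N$. For $\omega\in\{0,\dots,M\}^d$, obtain $\rho(\omega)$ from $\rho_0$ as follows. Whenever $\omega_j\ne0$, install configuration $\omega_j$ at $(a_j,b_j)$, using the nodes of $Z_j$.

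If $\omega$ is also uniform, then $\rho(\omega)$ is a uniform route. Indeed, its node sequence is uniform for every fixed $\omega$, and its channel choices are uniform and independent. For some choice of $\rho_0,Z_1,\dots,Z_d$, it follows that at least $\eta(M+1)^d$ vectors $\omega$ have $\rho(\omega)\in U$.

By (5), $\log(1/\eta)=O(\delta\log(1/\delta)N)$ for large $N$. Since $M$ is constant and $d=\Omega(N)$, a sufficiently small $\delta$ gives $\eta(M+1)^d>M^d$. Apply Lemma 4.2. Its coordinate $j$ supplies $a,b,Z$, and its $M$ vectors supply routes satisfying (iv) and (v). □

The restriction to two tails is harmless. Replace a hyperarc with tails $j_1,\dots,j_s$, $s>2$, and head $k$ by the chain

$$(\{j_1,j_2\},k_2),\quad(\{k_2,j_3\},k_3),\quad\dots,\quad(\{k_{s-1},j_s\},k),\tag{6}$$

whose intermediate vertices are new. Derivations of $t$ correspond one to one and remain trees. A binary formulation of size $S$ becomes one with at most $S^2$ vertices.

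## 5. Exponential lower bounds

### 5.1. Binary formulations of odd cycles

With directed cycles present, the two sets in (4) may overlap. In a binary formulation, the overlap can always be removed by exchanging at another vertex.

**Lemma 5.1.** *Let $T,T'$ be derivations of $t$ in a binary formulation, both containing $w$. Some vertex $u$ of $T_w$ lies on the path from $w$ to $t$ in $T'$ and satisfies*

$$X_u(T)\cap Y_u(T')=\emptyset .$$

**Proof.** Let $u$ be the last vertex of $T_w$ on that path. If $u=t$, then $Y_u(T')$ is empty. Assume $u\ne t$, so that $t$ is outside $T_w$.

Give each vertex of $T_u$ its inbound hyperarc from $T$. Give every other vertex of $T'$ its inbound hyperarc from $T'$. A directed cycle that meets $T_u$ stays in $T_u$ when traced backward, and one that misses $T_u$ lies in $T'$. So there is no directed cycle, and the chosen hyperarcs that lead to $t$ form a derivation $D$.

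The path from $u$ to $t$ in $T'$ never returns to $T_u$. It therefore lies in $D$, and $T_u\subseteq D$.

Suppose $f\in X_u(T)\cap Y_u(T')$. The path from $f$ to $t$ in $T'$ starts at a vertex of $T_u$. Let $y$ be its last vertex in $T_u$. Then $y\ne t$, and $y\ne u$ because $f\in Y_u(T')$.

The rest of this path lies in $D$, so $y$ is a tail of a hyperarc of $D$ with head outside $T_u$. It is also a tail of a hyperarc of $T_u$. Thus $D$ is not a tree, a contradiction. □

**Theorem 5.2.** *Every binary formulation of $\mathcal O_N$ has size $2^{\Omega(N)}$. The same holds for every system representing $P(\mathcal O_N)$ under the hypotheses of Lemma 1.1.*

**Proof.** By Lemma 1.1 and (6), it suffices to contradict the conclusion of Lemma 4.3. Write $Z=\{p,q,p',q',p'',q''\}$, and choose two routes of $R$ as follows.

| Route | Hop $a$ | Hop $b$ |
|---|---|---|
| $\rho$ | $(p,q)$ | $(p',q')$ |
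| $\rho'$ | $(p'',q'')$ | $(p,q)$ |

Let $T,T'$ be their trees, let $f$ be the edge $pq$, and let $Q$ be the even run between $a$ and $b$. By (v), every edge of $F(\rho)\cup F(\rho')$ other than $f$ has a well-defined hop index.

We claim that every odd cycle in this union contains an edge of index $h$ for each $h\in Q$. In the $n$-cycle of positions, identify $a$ with $b$, and $a+1$ with $b+1$. The resulting multigraph consists of two parallel edges and the two runs, all joining the same two ends. Mapping nodes to positions is a homomorphism from the union into this multigraph. Since the run other than $Q$ is odd, deleting any hop of $Q$ makes the multigraph bipartite. This proves the claim.

By (ii) and (iii), there are indices $1\le i<j\le3$ and hops of $Q$ with

$$h_0\in I_1,\qquad h_1\in I_{i+1}\setminus I_i,\qquad h_2\in I_{j+1}\setminus I_j.$$

Here $h_0$ is the hop of $Q$ adjacent to $a$. Apply Lemma 5.1 at $w_j$. It gives a vertex $u$ and **disjoint** sets

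$$X=X_u(T)\subseteq X_{w_j}(T),\qquad Y=Y_u(T')\subseteq Y_{w_j}(T').$$

By (4), $X\cup Y$ contains an odd cycle. It therefore contains edges of indices $h_0,h_1,h_2$. The first two indices lie in $I_j$, so those edges belong to $X$. The third lies outside $I_j$, so that edge belongs to $Y$.

Two subtrees of a tree are disjoint or nested. The edge of index $h_0$ shows that $T_u$ meets $T_{w_1}$. The edge of index $h_1$ shows that it is not contained in $T_{w_1}$. Hence $T_{w_1}\subseteq T_u$, and (ii) gives $f\in X$.

Similarly, $T'_u$ and $T'_{w_4}$ both contain $w_j$. The edge of index $h_2$ lies in the second subtree but not the first. Hence $T'_u\subseteq T'_{w_4}$, and (ii) gives $f\in Y$. This contradicts the disjointness of $X$ and $Y$. □

The theorem also applies to propositional Horn knowledge bases, with hyperarcs as rules and the edges of a graph as facts. By Lemma 3.1, $O(N^3)$ rules suffice to derive a goal exactly when the graph is not bipartite. If every derivation of the goal must call on each fact at most once, exponentially many rules are needed.

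### 5.2. Disjointly reachable formulations of channel cycles

Fix a vertex $w$ of a binary formulation, and let $T$ be a derivation of $t$ containing $w$. For $f\in Y_w(T)$, the *junction* of $f$ in $T$ is the first vertex common to the paths from $f$ and from $w$ to $t$. It differs from $w$, and the two paths enter it through different tails of one hyperarc.

**Lemma 5.3.** *Suppose* (DR) *holds for every nondegenerate hyperarc whose head is not $w$. Let $T^0,T,T'$ be derivations of $t$ containing $w$. Let $f\in X_w(T^0)\cap Y_w(T)$, and let $\kappa$ be its junction in $T$. Then:*

(i) *$\kappa$ is a vertex of $T^0_w$.*

(ii) *If $f\in Y_w(T')$, then $\kappa$ is a vertex of $T'$ outside $T'_w$.*

**Proof.** Every walk of nondegenerate hyperarcs from $f$ to $w$ passes through $\kappa$. Otherwise we could continue it in $T$ to one tail of the hyperarc into $\kappa$, while the path from $f$ in $T$ reaches a different tail. Both walks avoid $\kappa$, contrary to (DR). In particular, the path $P$ from $f$ to $w$ in $T^0$ contains $\kappa$. This proves (i).

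For (ii), let $\kappa'$ be the junction of $f$ in $T'$. Every such walk, including $P$, also contains $\kappa'$. If $\kappa=\kappa'$, we are done.

Suppose $\kappa$ precedes $\kappa'$ on $P$. Follow $T'$ from $f$ to $\kappa'$, and then follow $P$ to $w$. The second part avoids $\kappa$, so the first part contains it. That part lies outside $T'_w$, as required.

Suppose instead that $\kappa'$ precedes $\kappa$. The symmetric argument puts $\kappa'$ on the path from $f$ to $\kappa$ in $T$. Take a source vertex of $T_w$. It reaches one tail of the hyperarc into $\kappa$ through $w$, within $T$. It reaches a different tail by going to $w$, then to $\kappa'$ in $T'$, and then onward in $T$.

All portions of these walks taken from $T$ avoid $\kappa$. By (DR), the path from $w$ to $\kappa'$ in $T'$ must contain $\kappa$. Since $\kappa\ne w$, this proves (ii). □

**Theorem 5.4.** *Every disjointly reachable formulation of $\mathcal L_N$ has size $2^{\Omega(N)}$.*

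**Proof.** Suppose $N$ is large and there is such a formulation $G$ of size at most $2^{\delta N/2}$. It is binary, so we can apply (6) and then Lemma 4.3. Put $w=w_1$.

The replacement (6) need not preserve (DR), so we undo it as far as possible. If $w$ is an original vertex, return to $G$. Otherwise $w$ belongs to the chain of one hyperarc $(J,k)$. In that case, replace only this hyperarc of $G$, by $(J',w)$ and $((J\setminus J')\cup\{w\},k)$ for the appropriate $J'\subset J$.

In the resulting hypergraph, a violation of (DR) at a head other than $w$ would give a violation in $G$. Thus Lemma 5.3 applies. The sets $X_v,Y_v$ are unchanged at the remaining vertices, so Lemma 4.1 also applies.

Write $Z=\{p,q,p',q',p'',q''\}$, and select the following routes of $R$, where $\gamma=1,2$.

| Route | Hop $a$ | Hop $b$ |
|---|---|---|
| $\rho$ | $(p'',q'',\{1,2\})$ | $(p,q,\{1,2\})$ |
| $\sigma_\gamma$ | $(p'',q'',\{1,2\})$ | $(p,q',\{\gamma,3\})$ |
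| $\tau_\gamma$ | $(p'',q'',\{1,2\})$ | $(p',q,\{\gamma,3\})$ |
| $\rho_1$ | $(p,q'',\{1,2\})$ | $(p',q,\{1,2\})$ |
| $\rho_2$ | $(p'',q,\{1,2\})$ | $(p,q',\{1,2\})$ |

In each tree, the elements of hop $a$ lie in $X_w$ and those of hop $b$ lie in $Y_w$.

Let $T=T(\rho)$. Consider the junctions in $T$ of the four elements

$$\mathrm{out}(p,1),\quad\mathrm{out}(p,2),\quad\mathrm{in}(q,1),\quad\mathrm{in}(q,2),$$

ordered along the path from $w$ to $t$. Lemma 5.3 applies to the transmitters with $T^0=T(\rho_1)$, and to the receivers with $T^0=T(\rho_2)$.

Let $\mathrm{out}(p,\gamma)$ be a transmitter whose junction $\kappa$ is the later of the two transmitter junctions. Both transmitters lie in $X_\kappa(T)$. By Lemma 5.3(ii), $T(\sigma_\gamma)$ contains $\kappa$. The routes $\rho$ and $\sigma_\gamma$ are aligned, so

$$K=X_\kappa(T)\cup Y_\kappa(T(\sigma_\gamma))$$

is a channel cycle by Lemma 4.1(i).

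The link of $K$ leaving $p$ uses channels 1 and 2, and ends at $q$ or $q'$. The only receivers available at $q'$ have channels $\gamma$ and 3. The link therefore ends at $q$, and $K$ contains both receivers at $q$.

Since $q$ does not occur in $\sigma_\gamma$, these receivers belong to $X_\kappa(T)$. Their junctions are thus no later than $\kappa$. The symmetric argument, using the routes $\tau_\gamma$, shows that both transmitter junctions are no later than the later receiver junction. Hence a transmitter $f$ and a receiver $f'$ have the same junction $\kappa$ in $T$.

In $T(\rho_1)$, the element $f$ lies in $X_w$ and $f'$ lies in $Y_w$. Lemma 5.3(i), applied to $f$, puts $\kappa$ inside $T(\rho_1)_w$. Lemma 5.3(ii), applied to $f'$, puts it outside. This is a contradiction. □

Table 1 combines these bounds with Lemma 3.1.

**Table 1.** Minimum size of a formulation in the sense of (2)

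| Family | No further condition | Support disjointly reachable | Disjointly reachable |
|---|---|---|---|
| Directed cycles $\mathcal C_N$ | $O(N^3)$ | $O(N^3)$ | $O(N^3)$ |
| Channel cycles $\mathcal L_N$ | $O(N^3)$ | $O(N^3)$ | $2^{\Theta(N)}$ |
| Odd cycles $\mathcal O_N$ | $O(N^3)$ | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |

## 6. Conclusion

The exact condition of Jeroslow et al. for binary extreme flows has no polynomial test unless P = NP. Replacing it by their testable condition can force an exponential increase in size. Requiring binary rather than integral extreme flows can do the same, even for the minimum weight odd cycle problem. Both size bounds are unconditional and tight up to the constant in the exponent.

The bounds concern dominants, and they depend on how the original variables are represented. Theorem 5.4 needs each variable to be one source flow, since $\mathcal L_N$ has an ordinary network model if sums of flows are allowed. Theorem 5.2 allows such sums, but requires integral data. We do not know whether it extends to fractional tail weights or to systems with gain cycles.
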